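\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{frontmatter}

\title{Sharp bounds for the last peak of a compound Poisson distribution with nonincreasing rates and jumps at most $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Poisson distribution of order $k$ has jumps of sizes $1,\dots,k$, all at the same rate $\lambda$.
Mane proved that its probability mass function (pmf) decreases for $n\ge k$ when $\lambda$ is small enough.
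We extend this to every $\lambda$ and to all nonincreasing rates $a_1\ge\dots\ge a_k\ge0$ with $a_1>0$:
if $\mu$ is the mean, the pmf decreases strictly for $n\ge\lfloor\mu\rfloor+k$.
The last peak therefore lies at or below $\mu+k$, and an argument of Mane places it at or above $\mu-k$.
Examples show that neither bound can be improved in this class.
The upper bound holds for every sum of independent variables with nonincreasing pmfs on $\{0,\dots,k\}$, and it has a continuous version.
We also find how far the hypothesis on the rates can be relaxed.
Under the condition $a_{j+1}\le(1+\theta/k)a_j$, with $\theta\ge0$ fixed and $k\to\infty$,
the upper bound $\mu+(1+o(1))k$ holds if and only if $\theta\le1$.
\end{abstract}

\end{frontmatter}

\section{\label{sec:intro}Introduction}

The Poisson distribution of order $k$ belongs to the following family of compound Poisson distributions \cite{Adelson,PhilippouMulti}.

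\begin{definition}
Let $k\ge1$, $a_1>0$ and $a_2,\dots,a_k\ge0$.
The compound Poisson distribution with \emph{rates} $a_1,\dots,a_k$ has the probability mass function (pmf) $f_n$ given by
\begin{equation}
\label{eq:pgf}
\sum_{n\ge0}f_nx^n=\exp\Bigl(\sum_{j=1}^ka_j(x^j-1)\Bigr).
\end{equation}
Its mean is $\mu=\sum_j ja_j$. The Poisson distribution of order $k$ is the case $a_1=\dots=a_k=\lambda$.
\end{definition}

For $k\ge2$ the pmf of the Poisson distribution of order $k$ increases strictly on $1\le n\le k$ \cite{KwonPhilippou}, and it can have several peaks \cite{ManeStructure}.
Georghiou, Philippou and Saghafi \cite{GPS} showed that its global maxima do not exceed the mean. That result does not control the other peaks.
Mane \cite{Mane} proved that the pmf decreases for all $n\ge k$ if $\lambda$ is small, with a sufficient condition that requires $\lambda\le k!/(2k)^k$.
A conjecture for the largest admissible $\lambda$ is studied in \cite{ManeConvexity}.
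It is also proved in \cite{Mane} that a nonzero mode is at least $\mu-k$, on the assumption that the pmf does not increase during the next $k$ steps.

Both arguments in \cite{Mane} concern the point from which the pmf stops rising. We call this point the \emph{last peak} and denote it by $L$.
This note determines how far the two arguments can be taken. For all nonincreasing rates we prove
\begin{equation}
\label{eq:intro}
\mu-k\le L\le\mu+k .
\end{equation}
The lower bound is Mane's argument, applied at $L$, where its assumption holds automatically.
The upper bound is our main result. We prove it for every sum of independent variables with nonincreasing pmfs on $\{0,\dots,k\}$ (Theorem~\ref{thm:main}).
There is no restriction on the number of summands or on the mean, and the summands need not have the same distribution.

The second part of the note shows that eq.~\eqref{eq:intro} is the limit of what can be proved in this class.
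Both bounds are attained, up to rounding, for every $k\ge2$.
Both are also attained up to $o(k)$ at any prescribed means $\mu_k$ with $k\le\mu_k=o(k^2)$ (Theorem~\ref{thm:sharp}).
Finally, the upper bound survives up to $o(k)$ when the rates grow by a factor $1+1/k$ per step,
but not when they grow by a factor $1+\theta/k$ with fixed $\theta>1$ (Theorem~\ref{thm:threshold}).

The closest general results known to us concern unimodal distributions.
Darroch \cite{Darroch} proved that the mode of a sum of independent Bernoulli variables is within $1$ of the mean.
For $k=1$ our main theorem is the upper half of his rule, for success probabilities at most $1/2$.
If the products $ja_j$ are nonincreasing, the pmf is unimodal by a theorem of Steutel and van Harn \cite{SvH}.
The continuous counterpart is Yamazato's theorem on self-decomposable laws \cite{Yamazato}, whose modes were studied by Sato and Yamazato \cite{SatoYamazato}.
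Under our weaker hypothesis the number of peaks is unbounded as $k$ grows (Prop.~\ref{prop:pattern}).
For sums of monotone integer variables, Aamand, Alon, Knudsen and Thorup \cite{AAKT} gave Gaussian approximations to the point probabilities.
Our proof studies an extremal sum under a constraint on the mean, a strategy used by Hoeffding \cite{Hoeffding} for Bernoulli sums.
We do not identify the extremal sum. Its optimality yields a covariance inequality for each summand, and these inequalities suffice.

Sec.~\ref{sec:notation} fixes the notation, and Sec.~\ref{sec:ineq} proves the covariance inequality.
The main theorem and its corollaries are in Sec.~\ref{sec:pmf}.
Sec.~\ref{sec:mode} shows that the bounds are sharp, Sec.~\ref{sec:rates} treats rates which are not monotone, and Sec.~\ref{sec:conc} lists what remains open here.

\section{\label{sec:notation}Basic notation and definitions}

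\begin{definition}
A pmf $f_n$ on the nonnegative integers has an \emph{ascent} at $n\ge1$ if $f_n>f_{n-1}$.
The \emph{last peak} $L$ is the largest ascent, and $L=0$ if there is none.
Thus $L$ is the least index from which the pmf is nonincreasing. A \emph{mode} is a global maximum of the pmf.
\end{definition}

\begin{definition}
For $\rho>0$, let $\M_k(\rho)$ be the set of pmfs $q$ on $\{0,\dots,k\}$ with $q_{s+1}\le\rho q_s$ for $0\le s<k$.
In particular, $\M_k(1)$ consists of the nonincreasing pmfs.
\end{definition}

We write $\kappa=k(k+1)/2$. For a compound Poisson distribution we also use the scaled pmf $p_n=f_n/f_0$.
Terms with negative indices are zero. We shall need five standard facts.

\begin{enumerate}
\item
Since $a_1>0$, every $p_n$ is positive. Differentiating eq.~\eqref{eq:pgf} gives Adelson's recurrence
\begin{equation}
\label{eq:rec}
np_n=\sum_{j=1}^k ja_jp_{n-j}.
\end{equation}

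\item
Let $q\in\M_k(\rho)$ and set $q_{k+1}=0$. Then
\begin{equation}
\label{eq:mixture}
q_s=\rho^s\sum_{r=s}^kw_r,\qquad w_r=\rho^{-r}q_r-\rho^{-r-1}q_{r+1}\ge0 .
\end{equation}
Hence $\M_k(\rho)$ is the convex hull of the pmfs $\gamma^{(0)},\dots,\gamma^{(k)}$, where $\gamma^{(r)}_s$ is proportional to $\rho^s$ on $\{0,\dots,r\}$.
For $\rho=1$ this is the discrete form of Khinchine's representation by uniform distributions.

\item
To \emph{tilt} a pmf by $z>0$ is to multiply its $s$th term by $z^s$ and renormalize.
Tilting maps $\M_k(\rho)$ into $\M_k(z\rho)$, and the tilted mean is continuous and nondecreasing in $z$.
Tilting all the terms of an independent sum by $z$ tilts the sum by $z$.
In the compound Poisson case, $a_j$ becomes $z^ja_j$ and $p_n$ becomes $z^np_n$.

\item
Let $a_j=\lambda\alpha_j$ with the $\alpha_j$ fixed, and let $\ell\ge1$ and $0\le d<k$.
At least $\ell$ jumps are needed to reach $\ell k-d$. Writing their sizes as $k-i$ gives, as $\lambda\to0$,
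\begin{equation}
\label{eq:small}
p_{\ell k-d}=\frac{\lambda^\ell}{\ell!}\,[x^d]\Bigl(\sum_{i=0}^{k-1}\alpha_{k-i}x^i\Bigr)^{\ell}+O(\lambda^{\ell+1}),
\end{equation}
where $[x^d]$ extracts the coefficient of $x^d$.

\item
Let $S$ take nonnegative integer values, and let $V$ be uniform on $[0,1]$ and independent of $S$.
The distribution function of $S+V$ is concave on $[L,\infty)$. It is convex on $(-\infty,m]$ if the pmf is nondecreasing up to $m$.
Concavity and convexity of distribution functions on an open interval are preserved by weak limits.
\end{enumerate}

\section{\label{sec:ineq}Inequalities}

\subsection{The constant $b_k(\rho)$}

For $\rho\ge1$ and $1\le j\le k$ define
\begin{equation}
\label{eq:omega}
\omega_j=\rho j+(\rho-1)\sum_{s=j+1}^ks\rho^{s-j},\qquad b_k(\rho)=\max_{1\le j\le k}\omega_j .
\end{equation}
The function $b_k$ is continuous and nondecreasing, and $b_k(1)=k$.

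\begin{lemma}
\label{lem:b}
If $1\le\rho\le1+1/k$, then $b_k(\rho)=\rho k$. If $\rho\ge1+1/k$, then
\[
b_k(\rho)=k\rho^k-(\rho+\rho^2+\dots+\rho^{k-1}).
\]
\end{lemma}

\begin{proof}
The case $k=1$ is immediate, so let $k\ge2$.
From eq.~\eqref{eq:omega}, $\omega_k=\rho k$ and $\omega_j=\rho(\omega_{j+1}-1)$ for $j<k$.
Hence all the differences $\omega_j-\omega_{j+1}$ have the sign of $\omega_{k-1}-\omega_k=\rho(\rho k-k-1)$.
The maximum is therefore $\omega_k$ in the first case and $\omega_1$ in the second. The recurrence gives the stated value of $\omega_1$.
\end{proof}

\subsection{Covariance inequality for an extremal variable}

The next lemma is the key step. We must allow $\rho<1$, even for the application to nonincreasing pmfs.

\begin{lemma}
\label{lem:cov}
Let $\rho>0$ and $b=b_k(\max\{\rho,1\})$.
Let $G$ be a real function on $\{0,\dots,k+1\}$ and put $H(s)=G(s)-G(s+1)$.
Let $X$ have pmf $q\in\M_k(\rho)$. Suppose that $\E H(X)\ge0$, and that
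\begin{equation}
\label{eq:extremal}
\E H(X')\le\E H(X)
\end{equation}
for every $X'$ with pmf in $\M_k(\rho)$ and $\E X'\le\E X$. Then
\begin{equation}
\label{eq:cov}
\Cov(X,G(X))\le b\,\Cov(X,H(X)).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ and $\sigma^2$ be the mean and variance of $X$, and put $D=\E H(X)$.
If $\xi=0$, both covariances vanish. Assume $\xi>0$.

\emph{Step 1: a supporting line.}
As the pmf of $X'$ ranges over $\M_k(\rho)$, the points $(\E X',\E H(X'))$ fill the convex hull of $k+1$ points, one of which has abscissa $0$.
The upper boundary of this hull is the graph of a concave, piecewise linear function $\phi$.
By eq.~\eqref{eq:extremal}, $\phi(\xi)=D$ and $\phi\le D$ on $[0,\xi]$.
The left derivative $c$ of $\phi$ at $\xi$ is therefore finite and nonnegative. By concavity,
\begin{equation}
\label{eq:line}
\E H(X')\le D+c(\E X'-\xi)
\end{equation}
for every $X'$ with pmf in $\M_k(\rho)$. Define
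\[
u(s)=D+c(s-\xi)-H(s),\qquad e(r)=\sum_{s=0}^r\rho^su(s),\qquad e(-1)=0 .
\]
Applying eq.~\eqref{eq:line} to $\gamma^{(r)}$ gives $e(r)\ge0$ for $0\le r\le k$.
By eq.~\eqref{eq:mixture}, $\sum_rw_re(r)=\E u(X)=0$. Hence
\begin{equation}
\label{eq:slack}
w_re(r)=0\qquad(0\le r\le k).
\end{equation}
For $0\le j\le k$ put $v_j=\rho^{-j}e(j-1)\ge0$, and let $T=\sum_{j=1}^kq_jv_j$.

\emph{Step 2: the right side of eq.~\eqref{eq:cov}.}
Summation by parts, followed by eqs.~\eqref{eq:slack} and \eqref{eq:mixture}, gives
\begin{align*}
\E[Xu(X)]&=\sum_{r=0}^kw_r\sum_{s=0}^rs\bigl(e(s)-e(s-1)\bigr)\\
&=\sum_{r=0}^kw_r\Bigl(re(r)-\sum_{j=1}^re(j-1)\Bigr)=-T .
\end{align*}
Since $\E u(X)=0$, it follows that
\begin{equation}
\label{eq:covH}
\Cov(X,H(X))=c\sigma^2+T .
\end{equation}

\emph{Step 3: the left side of eq.~\eqref{eq:cov}.}
For $0\le s\le k$ we have $G(s)=G(0)-\sum_{j<s}H(j)$, that is,
\begin{equation}
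\label{eq:G}
G(s)=G(0)-Ds+cQ(s)+U(s),
\end{equation}
where $Q(s)=\sum_{j=0}^{s-1}(\xi-j)$ and $U(s)=\sum_{j=0}^{s-1}u(j)$.
The increments of $Q$ are at most $k$. Hence $ks-Q(s)$ is nondecreasing and has nonnegative covariance with $X$, so
\begin{equation}
\label{eq:covQ}
\Cov(X,Q(X))\le k\sigma^2\le b\sigma^2 .
\end{equation}
Substituting $u(j)=\rho^{-j}(e(j)-e(j-1))$ in $U$ gives
\[
U(s)=\rho v_s+(\rho-1)\sum_{j=1}^{s-1}v_j .
\]
Consequently
\[
\Cov(X,U(X))=\sum_{j=1}^kv_j\Bigl[\rho q_j(j-\xi)+(\rho-1)\sum_{s=j+1}^kq_s(s-\xi)\Bigr].
\]
If $\rho\ge1$, we drop the terms in $\xi$ and use $q_s\le\rho^{s-j}q_j$. The bracket is then at most $\omega_jq_j$.
If $\rho<1$, we note that the inner sum equals $\Cov(X,\mathbf{1}_{X>j})\ge0$. The bracket is then at most $kq_j$.
In both cases
\begin{equation}
\label{eq:covU}
\Cov(X,U(X))\le bT .
\end{equation}
Since $D\ge0$ and $c\ge0$, eqs.~\eqref{eq:G}--\eqref{eq:covU} give $\Cov(X,G(X))\le b(c\sigma^2+T)$.
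By eq.~\eqref{eq:covH}, this is eq.~\eqref{eq:cov}.
\end{proof}

\section{\label{sec:pmf}Probability mass function}

\subsection{Sums of independent variables}

\begin{theorem}
\label{thm:main}
Let $\rho\ge1$, and let $X_1,\dots,X_N$ be independent with pmfs in $\M_k(\rho)$.
Let $S=X_1+\dots+X_N$ and $\mu=\E S$. Then
\begin{equation}
\label{eq:main}
\Prob(S=n)\le\Prob(S=n-1)\qquad\text{for all }n>\mu+b_k(\rho).
\end{equation}
In particular, if the summands have nonincreasing pmfs on $\{0,\dots,k\}$, then $L\le\mu+k$.
\end{theorem}

\begin{proof}
Suppose that the pmf of $S$ has an ascent at $n$. We show that $n\le\mu+b_k(\rho)$.
The numbers $N$, $n$ and $\mu$ stay fixed.
For $\tau>0$, let $K(\tau)$ be the set of $N$-tuples of pmfs in $\M_k(\tau)$ whose means add up to at most $\mu$.
This set is compact and grows with $\tau$.
For any tuple, $X_i$ and $S$ now denote the corresponding independent variables and their sum, and $f$ denotes the pmf of $S$.

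\emph{Step 1: reduction to a small ascent.}
Let $\tau_*$ be the infimum of those $\tau$ for which some tuple in $K(\tau)$ has $f_n>f_{n-1}$. Then $\tau_*\le\rho$.
Every tuple in $K(\tau)$ satisfies
\[
f_n\le\sum_{i=1}^N\Prob(S=n,\,X_i\ge1)\le N\tau f_{n-1},
\]
so $\tau_*\ge1/N>0$. Fix $z>1$ and put $\tau=z\tau_*$. We claim that
\begin{equation}
\label{eq:ratio}
f_n\le zf_{n-1}\qquad\text{for every tuple in }K(\tau).
\end{equation}
Otherwise some tuple has $f_n>yf_{n-1}$ for some $y>z$. Tilt all its members by $1/y$.
The means do not increase, so the new tuple lies in $K(\tau/y)$, and its sum still has an ascent at $n$.
This is impossible because $\tau/y<\tau_*$.

\emph{Step 2: an extremal tuple.}
Choose a tuple in $K(\tau)$ which maximizes $D=f_n-f_{n-1}$. Since $\tau>\tau_*$, we have $D>0$.
Together with eq.~\eqref{eq:ratio}, this gives
\begin{equation}
\label{eq:Dsmall}
0<D\le(z-1)f_{n-1}.
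\end{equation}
For this tuple put
\[
G_i(s)=\Prob(S-X_i=n-s),\qquad H_i(s)=G_i(s)-G_i(s+1).
\]
By independence, $D=\E H_i(X_i)$ for each $i$.
If we replace $X_i$ by a variable $X'$ with pmf in $\M_k(\tau)$ and $\E X'\le\E X_i$, the tuple stays in $K(\tau)$ and $D$ becomes $\E H_i(X')$.
Hence Lemma~\ref{lem:cov} applies to each $X_i$, with $b=b_k(\max\{\tau,1\})$.

\emph{Step 3: summing the inequalities.}
Put $t=n-\E S$ for the extremal tuple, so that $n-\mu\le t\le n$.
Expand $\E[(S-\E S)\mathbf{1}_{S=n}]$ and $\E[(S-\E S)\mathbf{1}_{S=n-1}]$ over the summands. This gives
\begin{align}
tf_n&=\sum_i\Cov(X_i,G_i(X_i)),\label{eq:id1}\\
(t-1)f_{n-1}&=\sum_i\Cov(X_i,G_i(X_i+1)).\notag
\end{align}
Subtracting the second identity from the first,
\begin{equation}
\label{eq:id2}
f_{n-1}+tD=\sum_i\Cov(X_i,H_i(X_i)).
\end{equation}
Lemma~\ref{lem:cov} and eqs.~\eqref{eq:id1} and \eqref{eq:id2} now yield
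\[
tf_n\le b\,(f_{n-1}+tD).
\]
If $t>0$, we use $f_n>f_{n-1}>0$, eq.~\eqref{eq:Dsmall} and $b\le b_k(z\rho)$ to obtain
\[
n-\mu\le t\le b_k(z\rho)\bigl(1+n(z-1)\bigr).
\]
This also holds trivially if $t\le0$. Letting $z\downarrow1$ completes the proof.
\end{proof}

\subsection{Compound Poisson distributions}

\begin{corollary}
\label{cor:cp}
If $\rho\ge1$ and the rates satisfy $a_{j+1}\le\rho a_j$ for $1\le j<k$, then $L\le\mu+b_k(\rho)$.
\end{corollary}

\begin{proof}
Put $q_j=a_j/N$ for $1\le j\le k$, and $q_0=1-\sum_ja_j/N$. For large $N$ this is a pmf in $\M_k(\rho)$.
The sum of $N$ independent variables with this pmf has mean $\mu$, and its pmf converges to $f_n$ as $N\to\infty$.
Hence eq.~\eqref{eq:main} passes to the limit.
\end{proof}

The freedom to take $\rho>1$ gives strict decrease and a rate of decrease.

\begin{corollary}
\label{cor:strict}
Suppose that the rates are nonincreasing. Then
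\begin{align}
p_{n+1}&<p_n&&\text{for all }n\ge\lfloor\mu\rfloor+k,\label{eq:strict}\\
p_{n+1}&\le\frac{k}{k+1}\,p_n&&\text{for all }n>2\mu+k.\label{eq:geom}
\end{align}
\end{corollary}

\begin{proof}
Let $1<z\le1+1/k$ and $\mu(z)=\sum_jja_jz^j$. Apply Corollary~\ref{cor:cp} with $\rho=z$ to the rates $z^ja_j$.
By Lemma~\ref{lem:b},
\begin{equation}
\label{eq:tilted}
zp_{n+1}\le p_n\qquad\text{whenever }n+1>\mu(z)+zk .
\end{equation}
If $n\ge\lfloor\mu\rfloor+k$, this condition holds for $z$ close to $1$, which proves eq.~\eqref{eq:strict}.

Now take $z=1+1/k$. Summing the series gives $\sum_{j=1}^kjz^j=k(k+1)=2\kappa$.
The ratio $\sum_{j\le r}jz^j/\sum_{j\le r}j$ increases with $r$, so it is at most $2$ for $r\le k$.
A nonincreasing sequence of rates is a nonnegative combination of the indicators of the sets $\{1,\dots,r\}$.
Hence $\mu(z)\le2\mu$, and eq.~\eqref{eq:geom} follows from eq.~\eqref{eq:tilted}.
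\end{proof}

\begin{remark}
\label{rem:orderk}
For the Poisson distribution of order $k$, eq.~\eqref{eq:strict} says that the pmf decreases strictly for $n\ge\lfloor\kappa\lambda\rfloor+k$, for every $\lambda>0$.
The monotonicity theorem of \cite{Mane} is contained in the case $\lambda<1/\kappa$, because $k!/(2k)^k\le2^{-k}<1/\kappa$.
\end{remark}

\subsection{Continuous distributions}

\begin{corollary}
\label{cor:cont}
Let $h>0$, and let $S$ be of one of the following types.
\begin{enumerate}
\item
$S$ is a finite sum of independent variables with values in $[0,h]$, each with a nonincreasing density on $(0,h)$ and no atom except possibly at $0$.
\item
$S$ is infinitely divisible, with any drift and Gaussian part, and its L\'evy measure is $\nu(y)\,dy$ on $(0,h]$ with $\nu$ nonincreasing.
\end{enumerate}
Then the distribution function of $S$ is concave on $[\E S+h,\infty)$. In neither case can $h$ be replaced by a smaller number in this conclusion.
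\end{corollary}

\begin{proof}
We may take $h=1$. By right continuity it suffices to treat the open half-line.
In the first case write $S=\sum_iX_i$. Each $\lfloor kX_i\rfloor$ has its pmf in $\M_k(1)$, and their sum $S_k$ has mean at most $k\E S$.
By Theorem~\ref{thm:main} and fact~5 of Sec.~\ref{sec:notation}, the distribution function of $(S_k+V)/k$ is concave on $[\E S+1,\infty)$.
These variables converge to $S$ as $k\to\infty$.

In the second case, suppose first that $S$ is compound Poisson with $\Lambda=\int_0^1\nu<\infty$.
It is the weak limit of sums of $N$ independent variables with law $(1-\Lambda/N)\delta_0+N^{-1}\nu(y)\,dy$.
These sums are of the first type and have mean $\E S$.
For general $S$, with Gaussian variance $g$, put
\[
\nu_\varepsilon=\min\{\nu,1/\varepsilon\}+3g\varepsilon^{-3}\mathbf{1}_{(0,\varepsilon)}\qquad(0<\varepsilon<1).
\]
This is bounded and nonincreasing. By the L\'evy--Khinchine formula, the corresponding centered compound Poisson laws converge weakly to the law of $S-\E S$ as $\varepsilon\to0$.

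For sharpness take the compound Poisson law with $\nu=a$ on $(0,1]$. Its mean is $a/2$, and on $[0,1]$ its distribution function is
\begin{equation}
\label{eq:Fa}
F_a(x)=e^{-a}\sum_{\ell\ge0}\frac{(ax)^\ell}{(\ell!)^2},
\end{equation}
which is strictly convex. Letting $a\to0$ settles the second case. The approximating sums above then settle the first.
\end{proof}

\section{\label{sec:mode}Last peak and mode}

\subsection{Two-sided bound}

\begin{proposition}
\label{prop:two}
For nonincreasing rates,
\[
\mu-k\le L\le\lfloor\mu\rfloor+k .
\]
For every $k\ge2$, each of the two bounds is attained.
\end{proposition}

\begin{proof}
The upper bound is Corollary~\ref{cor:cp}. For the lower bound we repeat the argument of \cite[Sec.~5]{Mane}, with $L$ in place of the mode.
Since $p_L\ge\dots\ge p_{L+k}$, eq.~\eqref{eq:rec} gives $(L+k)p_{L+k}\ge\mu p_{L+k}$.

The Poisson distribution of order $k$ has an ascent at $k$ \cite[Lemma~1]{KwonPhilippou}.
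For $\lambda<1/\kappa$ it therefore has $L=k=\lfloor\mu\rfloor+k$.

Next take $a_j=1/j$, so that $\mu=k$. Then eq.~\eqref{eq:rec} gives $p_0=\dots=p_k=1$, and
\[
np_n-(n-1)p_{n-1}=p_{n-1}-p_{n-1-k}\qquad(n>k).
\]
By induction the right side is nonpositive and $p_n<p_{n-1}$ for all $n>k$. Hence $L=0=\mu-k$.
\end{proof}

\subsection{Sharpness at large means}

The two examples above have mean at most $k$, and the second has a mode at zero. Neither feature is essential.
We use the theorem of Steutel and van Harn \cite{SvH}:
if $a_1\ge2a_2\ge\dots\ge ka_k$, then the pmf is unimodal, that is, first nondecreasing and then nonincreasing.

\begin{theorem}
\label{thm:sharp}
Let $\mu_k$ be any sequence with $k\le\mu_k=o(k^2)$.
For each $k$ there are two choices of nonincreasing rates $a_1,\dots,a_k$, both with mean $\mu_k$, which have the following properties as $k\to\infty$.
\begin{enumerate}
\item
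For the first choice, $L=\mu_k+k-o(k)$.
\item
For the second choice the pmf is unimodal. Its modes are nonzero for large $k$, and $L$ and all the modes equal $\mu_k-k+o(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we start with a compound Poisson variable $Y_k$ of mean at most $k$.
We add an independent Poisson variable $Z_k$ of mean $t_k=\mu_k-\E Y_k$, which increases $a_1$ by $t_k$ and leaves the other rates unchanged.
Since $t_k=o(k^2)$, we have $(Z_k-t_k)/k\to0$ in probability.
Suppose that $\Prob(Y_k\le xk)\to F(x)$ on $(0,1)$, with $F$ continuous. Then also
\begin{equation}
\label{eq:limit}
\Prob(Y_k+Z_k+V\le t_k+xk)\to F(x)\qquad(0<x<1).
\end{equation}

For the first choice, fix $0<a<1$ and give $Y_k$ the constant rates $a/k$. Then $\E Y_k=a(k+1)/2\le ak$.
There are $\binom{j}{\ell}$ sequences of $\ell$ positive integers with sum at most $j$. Hence, for $j\le k$,
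\[
\Prob(Y_k\le j)=e^{-a}\sum_{\ell\ge0}\binom{j}{\ell}\frac{(a/k)^\ell}{\ell!}.
\]
By dominated convergence, $F$ is the strictly convex function $F_a$ of eq.~\eqref{eq:Fa}.
If $L\le t_k+(1-a)k$ for infinitely many $k$, then eq.~\eqref{eq:limit} and fact~5 would make $F$ concave on $(1-a,1)$.
Therefore, for all large $k$,
\[
L>t_k+(1-a)k\ge\mu_k+(1-2a)k .
\]

For the second choice, fix $0<\alpha<1$ and give $Y_k$ the rates $\alpha/j$. Then $\E Y_k=\alpha k$ and $t_k\ge(1-\alpha)k$.
The pmf of $Y_k+Z_k$ is unimodal by \cite{SvH}. For large $k$ we have $p_1=\alpha+t_k>p_0$, so zero is not a mode.
The generating function of the scaled pmf of $Y_k$ agrees with $(1-x)^{-\alpha}$ up to degree $k$. Hence, for $j\le k$,
\[
\Prob(Y_k\le j)=\exp\Bigl(-\alpha\sum_{i=1}^k\frac1i\Bigr)\binom{j+\alpha}{j}.
\]
It follows that $F(x)$ is a positive constant times $x^\alpha$, which is strictly concave.
If some mode were at least $t_k+(1-\alpha)k$ for infinitely many $k$, then $F$ would be convex on $(0,1-\alpha)$.
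Therefore, for all large $k$, every mode $m$ satisfies
\[
L\le m<t_k+(1-\alpha)k=\mu_k-(2\alpha-1)k .
\]
Here $L\le m$ because the last peak of a unimodal pmf is its smallest mode.

Finally, let $a\to0$ and $\alpha\to1$ sufficiently slowly as $k\to\infty$. The opposite inequalities are supplied by Prop.~\ref{prop:two}.
\end{proof}

\begin{remark}
The second family satisfies the assumption of the partial proof in \cite{Mane}, since its pmf is nonincreasing from a nonzero mode onward.
Thus that assumption, even together with nonincreasing rates and unimodality, cannot give a bound $\mu-m\le ck$ with a constant $c<1$.
\end{remark}

\subsection{The pmf before the last peak}

When $\mu<1$, Prop.~\ref{prop:two} confines the ascents to $\{2,\dots,k\}$, since $p_1=a_1<p_0$. No further restriction holds.

\begin{proposition}
\label{prop:pattern}
For every $A\subseteq\{2,\dots,k\}$ there are nonincreasing rates with $\mu<1$ whose pmf has its ascents exactly on $A$ and decreases strictly at every other step.
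\end{proposition}

\begin{proof}
Put $a_j=\lambda+\lambda^2\,\#\{i: j<i\le k,\ i\notin A\}$. These rates are nonincreasing, and $\mu<1$ for small $\lambda$.
For $1\le j\le k$ we have $p_j=a_j+\frac12(j-1)\lambda^2+O(\lambda^3)$. Hence, for $2\le j\le k$,
\[
p_j-p_{j-1}=\lambda^2\bigl(\tfrac12-\mathbf{1}_{j\notin A}\bigr)+O(\lambda^3).
\]
This has the required sign for small $\lambda$. The steps beyond $k$ are covered by eq.~\eqref{eq:strict}.
\end{proof}

\section{\label{sec:rates}Rates which are not monotone}

For $\theta\ge0$ define
\[
C(\theta)=\limsup_{k\to\infty}\ \sup\frac{L-\mu}{k},
\]
where the supremum is over all rates $a_1,\dots,a_k$ with $a_{j+1}\le(1+\theta/k)a_j$ for $1\le j<k$.

\begin{theorem}
\label{thm:threshold}
If $0\le\theta\le1$, then $C(\theta)=1$. If $\theta>1$, then
\begin{equation}
\label{eq:Ctheta}
1+\bigl(\lceil\theta\rceil-1\bigr)\Bigl(1-\frac1\theta\Bigr)\le C(\theta)\le1+\bigl(e^\theta-1\bigr)\Bigl(1-\frac1\theta\Bigr).
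\end{equation}
In particular, $C(\theta)=1$ if and only if $\theta\le1$, and $C(\theta)\to\infty$ as $\theta\to\infty$.
\end{theorem}

\begin{proof}
Put $\rho=1+\theta/k$. By Lemma~\ref{lem:b}, $b_k(\rho)/k$ tends to $1$ if $\theta\le1$, and to $e^\theta-(e^\theta-1)/\theta$ if $\theta>1$.
Corollary~\ref{cor:cp} now gives the upper bounds.
The Poisson distribution of order $k$ with $\lambda\to0$ gives $C(\theta)\ge1$.

Let $\theta>1$ and $\ell=\lceil\theta\rceil$, and take $a_j=\lambda\rho^j$. For $0\le d<k$, eq.~\eqref{eq:small} becomes
\[
p_{\ell k-d}=\frac{\lambda^\ell}{\ell!}\,\rho^{\ell k-d}\binom{d+\ell-1}{\ell-1}+O(\lambda^{\ell+1}).
\]
Hence, for $d\le k-2$,
\[
\lim_{\lambda\to0}\frac{p_{\ell k-d}}{p_{\ell k-d-1}}=\frac{\rho(d+1)}{d+\ell}.
\]
This exceeds $1$ exactly when $\theta(d+1)>(\ell-1)k$. Take $d=\lfloor(\ell-1)k/\theta\rfloor$.
Since $\ell-1<\theta$, we have $d\le k-2$ for large $k$.
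For all small $\lambda$ there is then an ascent at $\ell k-d$, so $L\ge(\ell-(\ell-1)/\theta)k$.
Since $\mu\to0$ as $\lambda\to0$, the lower bound in eq.~\eqref{eq:Ctheta} follows.
\end{proof}

The hypothesis of Theorem~\ref{thm:threshold} limits the growth at each step, and it allows the rates to change by a total factor close to $e^\theta$.
A bound on the total factor alone is not enough, however close to $1$ it is.

\begin{proposition}
\label{prop:parity}
Let $\varepsilon>0$ and $C>0$. For every sufficiently large even $k$ there are $\lambda>0$ and rates $a_j\in[\lambda,(1+\varepsilon)\lambda]$ for which $L>\mu+Ck$.
\end{proposition}

\begin{proof}
Take $a_j=\lambda$ for odd $j$ and $a_j=(1+\varepsilon)\lambda$ for even $j$. Fix an integer $\ell\ge C+1$.
For even $k$ and $d<k$, eq.~\eqref{eq:small} gives $p_{\ell k-d}=c_d\lambda^\ell/\ell!+O(\lambda^{\ell+1})$, where
\[
c_d=[x^d]\Bigl(\frac{1+\varepsilon+x}{1-x^2}\Bigr)^{\ell}
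\]
does not depend on $k$. The only poles are at $x=\pm1$, and both have order $\ell$. Partial fractions give, as $d\to\infty$,
\[
c_d=\frac{d^{\ell-1}}{(\ell-1)!}\Bigl[\Bigl(1+\frac\varepsilon2\Bigr)^{\ell}+(-1)^d\Bigl(\frac\varepsilon2\Bigr)^{\ell}+o(1)\Bigr].
\]
We can therefore fix an even $d$ with $c_d>c_{d+1}$.
For any even $k\ge d+2$ and small enough $\lambda$, there is an ascent at $\ell k-d$, and $\mu<1$.
Hence $L-\mu>\ell k-d-1>(\ell-1)k\ge Ck$.
\end{proof}

\section{\label{sec:conc}Conclusion}

A sum of independent variables with nonincreasing pmfs on $\{0,\dots,k\}$ has no ascent beyond its mean plus $k$.
For compound Poisson distributions with nonincreasing rates, this extends the monotonicity theorem of \cite{Mane} to all values of the mean and places the last peak within $k$ of the mean.
Both sides of this bound are sharp in that class.
When the rates may grow by a factor $1+\theta/k$ per step, the asymptotic constant in the upper bound equals $1$ exactly for $\theta\le1$.

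These results concern the last peak, which need not be a mode, so they do not prove the conjecture of \cite{Mane} that every nonzero mode is at least $\lfloor\mu\rfloor-k$.
For the Poisson distribution of order $k$ itself, we have shown that the upper bound is attained only in the range $\kappa\lambda<1$, and we have not addressed the exact threshold conjectured in \cite{ManeConvexity}.
Two further questions are left open. One is the order of growth of $C(\theta)$, which eq.~\eqref{eq:Ctheta} places between linear and exponential.
The other is whether the lower bound $L\ge\mu-k$ also holds for finite sums of independent variables with nonincreasing pmfs on $\{0,\dots,k\}$.

\end{document}
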